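# A Short Proof of the Infinite-Time Relaxation Theorem for Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxation theorem of Ingalls, Sontag and Wang concerns differential inclusions in a separable Banach space. The right-hand side is measurable, has nonempty closed values, and is Lipschitz and bounded on bounded sets, with locally integrable constants. The theorem says that every relaxed trajectory on a finite or infinite interval $[0,T)$ is followed, within any positive continuous tolerance, by a trajectory of the original inclusion whose initial value may be different. This note gives a short proof. A switching construction yields a first approximation on the whole interval, and a single Picard iteration, integrated from the right endpoint, turns it into a solution. The only result quoted from set-valued analysis is the existence of a dense sequence of measurable selections.

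## 1 Introduction

A control system that switches quickly among several velocities moves almost as if it had used their average. Relaxation theorems make this precise by comparing the inclusion

$$\dot x(t)\in F(t,x(t)) \tag{1.1}$$

with the inclusion

$$\dot x(t)\in \operatorname{clco}F(t,x(t)), \tag{1.2}$$

in which each set of velocities is replaced by its closed convex hull. Here the state space $X$ is a separable Banach space. The map $F$ is measurable, has nonempty closed values, and is Lipschitz and bounded on bounded subsets of $X$, with constants that are locally integrable in $t$. On a compact interval, the Filippov–Ważewski Theorem (cf. [1, 2, 6]) shows that each solution of (1.2) is a uniform limit of solutions of (1.1) starting at the same point.

Ingalls, Sontag and Wang found the counterpart of this result on $[0,T)$, where $0<T\le\infty$. Given a solution $z$ of (1.2) and a positive continuous function $r$, some solution $\gamma$ of (1.1) satisfies $|\gamma(t)-z(t)|\le r(t)$ for all $t$. They proved this for finite dimensional $X$ in [7] and for separable Banach spaces in [8], and showed by examples that $\gamma(0)=z(0)$ cannot be required. Later work treats hybrid inclusions [4] and Stieltjes inclusions [9].

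The proof in [8] has three layers. First, the Filippov–Ważewski Theorem is combined with the continuous selection theorem of Colombo, Fryszkowski, Rzeżuchowski and Staicu [5]. This gives approximating solutions on compact intervals that depend continuously on an endpoint. Next, these families are composed in backward time over successive intervals, with each tolerance chosen using the continuity of all the preceding compositions. Finally, a doubly indexed family of endpoints is shown to converge, and the limiting pieces are joined. The extension in [9] also relies on continuous selections of trajectories.

The proof given here uses neither the Filippov–Ważewski Theorem nor continuous selections, and no solutions are joined. It has two steps. We first freeze the state at $z(t)$ and find an arc $x_1$ very close to $z$ with $\dot x_1(t)\in F(t,z(t))$. We then correct this arc repeatedly by

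$$x_{n+1}(t)=x_n(t)-\int_t^T v_n(s)\,ds,$$

where $v_n(t)$ moves $\dot x_n(t)$ into $F(t,x_n(t))$. Since the integral runs over the future, the error bound is halved at each step relative to an explicit weight, however fast $r$ decays. Both steps are proved in full.

The ingredients are classical. Switching followed by successive approximation is the usual route to the Filippov–Ważewski Theorem, and the iteration is Filippov's [6] (see also [1, Chapter 2]). Exponential weights are due to Bielecki [3], and integration from the right endpoint is familiar from the Lyapunov–Perron method [10]. The idea of treating the present problem in backward time comes from [7, 8]. The contribution of this note is to show that these devices allow the classical scheme to be run directly on all of $[0,T)$.

## 2 Preliminaries

Throughout, $0<T\le\infty$ and $(X,|\cdot|)$ is a separable Banach space. We write $\mathcal P(X)$ for the collection of its nonempty closed subsets, $B(\xi,R)$ for the closed ball with center $\xi$ and radius $R$, and $d(\xi,K)$ for the distance from $\xi$ to a set $K$. The Lebesgue $\sigma$-field of $[0,T)$ is $\mathcal L[0,T)$, and the Borel $\sigma$-field of $X$ is $\mathcal B(X)$. Integrals of $X$-valued functions are Bochner integrals.

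**Definition 2.1** For $K,L\in\mathcal P(X)$, the *Hausdorff distance* $d_H(K,L)$ is the larger of $\sup_{\xi\in K}d(\xi,L)$ and $\sup_{\xi\in L}d(\xi,K)$.

**Definition 2.2** A map $G$ from a measurable space into $\mathcal P(X)$ is *measurable* if $\{\omega: G(\omega)\cap U\ne\emptyset\}$ is measurable for every open $U\subseteq X$.

**Definition 2.3** An *arc* is a function $x:[0,T)\to X$ of the form $x(t)=x(0)+\int_0^t\dot x(s)\,ds$ with $\dot x\in L^1_{\rm loc}([0,T),X)$. A *solution* of a differential inclusion on $[0,T)$ is an arc that satisfies it almost everywhere.

We quote the following standard fact (see [2, Theorem 8.1.4]).

**Theorem 2.4 (Castaing representation)** *If $G:[0,T)\to\mathcal P(X)$ is measurable, there are measurable functions $g_1,g_2,\ldots:[0,T)\to X$ such that, for each $t$, the set $G(t)$ is the closure of $\{g_i(t):i\ge1\}$.* □

The next lemma supplies the first approximation. Its right-hand side does not depend on the state.

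**Lemma 2.5** *Let $G:[0,T)\to\mathcal P(X)$ be measurable, with $G(t)\subseteq B(0,\alpha(t))$ a.e. for some locally integrable $\alpha$. Let $z$ be an arc with $\dot z(t)\in\operatorname{clco}G(t)$ a.e., and let $\varepsilon:[0,T)\to\mathbb R_{>0}$ be nonincreasing. Then there is an arc $y$ such that*

$$\dot y(t)\in G(t)\ \text{ a.e.},\qquad |y(t)-z(t)|\le2\varepsilon(t)\quad\forall\,t\in[0,T).$$

*Proof.* Take $g_i$ from Theorem 2.4 and put $f_i=g_i-\dot z$. For almost every $t$, some convex combination $c$ of finitely many $f_i$, with rational coefficients, satisfies $|c(t)|\le e^{-t}\varepsilon(t)$. There are countably many such combinations, and $[0,T)$ is a countable union of compact intervals. Hence, up to a null set, $[0,T)$ is a disjoint union of measurable sets $E_j\subseteq[0,b_j]$, where $j\ge1$ and $0<b_j<T$, on each of which a single combination $c_j$ works:

$$|c_j(s)|\le e^{-s}\varepsilon(s)\qquad\forall\,s\in E_j. \tag{2.3}$$

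Fix $j$ and write $c_j=\sum_{i=1}^m\lambda_if_i$. Partition $[0,1)$ into intervals of lengths $\lambda_1,\dots,\lambda_m$, and let $\chi_1,\dots,\chi_m$ be their indicator functions, extended with period 1. For every $f\in L^1([0,b_j],X)$ we have the Riemann–Lebesgue type limit

$$\sup_{0\le t\le b_j}\left|\int_t^{b_j}\bigl(\chi_i(Ns)-\lambda_i\bigr)f(s)\,ds\right|\to0\qquad\text{as }N\to\infty. \tag{2.4}$$

Indeed, $\chi_i(Ns)-\lambda_i$ is bounded by 1 and has period $1/N$ and mean zero, so its integral over any interval has modulus at most $1/N$. This gives (2.4) for step functions. The general case follows because step functions are dense in $L^1$ and the supremum is at most $\|f\|_{L^1}$.

Apply (2.4) to $f=\mathbf 1_{E_j}f_i$ and sum over $i$. For $N$ large enough, depending on $j$, the function

$$u(s):=\sum_{i=1}^m\chi_i(Ns)f_i(s),\qquad s\in E_j,$$

satisfies

$$\left|\int_{E_j\cap[t,T)}(u-c_j)\,ds\right|\le2^{-j}\varepsilon(t)\qquad\forall\,t\in[0,T). \tag{2.5}$$

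To see this, make the left side at most $2^{-j}\varepsilon(b_j)$ for all $t\le b_j$, and note that it vanishes for $t>b_j$.

Doing this for every $j$ defines a measurable function $u$ almost everywhere. Each value $u(s)$ is one of the $f_i(s)$, so $\dot z+u\in G$ and $|u|\le\alpha+|\dot z|$ a.e. By (2.3) and (2.5),

$$\sum_{j\ge1}\left|\int_{E_j\cap[t,T)}u\,ds\right|\le\varepsilon(t)+\int_t^Te^{-s}\varepsilon(s)\,ds\le2\varepsilon(t).$$

Therefore

$$y(t):=z(t)-\sum_{j\ge1}\int_{E_j\cap[t,T)}u\,ds$$

is well defined and lies within $2\varepsilon(t)$ of $z(t)$. Since $u$ is integrable on $[0,t]$,

$$y(t)-y(0)=z(t)-z(0)+\sum_{j\ge1}\int_{E_j\cap[0,t)}u\,ds=\int_0^t(\dot z+u)\,ds.$$

Thus $y$ is an arc with $\dot y\in G$ a.e. ∎

## 3 Approximation of Relaxed Trajectories

We can now prove [8, Theorem 3.1]. As usual, the exceptional null set in the Lipschitz condition does not depend on the two points being compared. Example 4.2 shows that the hypothesis has to be read this way.

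**Theorem 3.1** *Let $X$ be a separable Banach space, let $0<T\le\infty$, and let $F:[0,T)\times X\to\mathcal P(X)$. Assume that:*

*(H1′) $F$ is measurable with respect to $\mathcal L[0,T)\otimes\mathcal B(X)$;*

*(H2′) for every $R>0$ there is $k_R\in L^1_{\rm loc}([0,T),\mathbb R)$ such that, for almost every $t$,*

$$d_H(F(t,\eta),F(t,\zeta))\le k_R(t)|\eta-\zeta|\qquad\forall\,\eta,\zeta\in B(0,R);$$

*(H3′) for every $R>0$ there is $\alpha_R\in L^1_{\rm loc}([0,T),\mathbb R)$ such that each $\eta\in B(0,R)$ satisfies $F(t,\eta)\subseteq B(0,\alpha_R(t))$ for almost every $t$.*

*Let $z$ be a solution of (1.2) on $[0,T)$, and let $r:[0,T)\to\mathbb R_{>0}$ be continuous. Then (1.1) has a solution $\gamma$ on $[0,T)$ with*

$$|\gamma(t)-z(t)|\le r(t)\qquad\forall\,t\in[0,T).$$

*In particular, $\gamma(0)\in B(z(0),r(0))$.*

*Proof.* Choose times $0=T_0<T_1<\cdots$ tending to $T$. Put $R_j=1+\max_{[0,T_j]}|z|$, and let $k=|k_{R_j}|$ on $[T_{j-1},T_j)$. Then $k$ is locally integrable and, for almost every $t$,

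$$d_H(F(t,\eta),F(t,\zeta))\le k(t)|\eta-\zeta|\qquad\forall\,\eta,\zeta\in B(0,|z(t)|+1). \tag{3.6}$$

Set $\ell=k+1$ and define the weight

$$w(t):=\min\Bigl\{1,\ \min_{[0,t]}r\Bigr\}\cdot\exp\Bigl(-2\int_0^t\ell(s)\,ds\Bigr).$$

It is positive and nonincreasing, and $w\le\min\{1,r\}$. On $[t,T)$ the first factor is at most its value at $t$, so integrating the exponential gives

$$\int_t^T\ell(s)w(s)\,ds\le\tfrac12w(t)\qquad\forall\,t\in[0,T). \tag{3.7}$$

For any arc $x$, the map $t\mapsto F(t,x(t))$ is measurable, being the composition of $F$ with the measurable map $t\mapsto(t,x(t))$. Starting from $x_0=z$, we construct arcs $x_n$, $n\ge1$, such that

$$\dot x_n(t)\in F(t,x_{n-1}(t))\ \text{ a.e.},\qquad|x_n(t)-x_{n-1}(t)|\le2^{-n}w(t)\quad\forall\,t\in[0,T). \tag{3.8}$$

By (3.6) and (H3′) at the origin, $F(t,z(t))\subseteq B(0,\alpha_1(t)+k(t)|z(t)|)$ a.e. So Lemma 2.5, with $G(t)=F(t,z(t))$ and $\varepsilon=w/4$, provides $x_1$.

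Suppose $x_1,\dots,x_n$ have been constructed. By (3.8) they all lie within $w\le1$ of $z$, so (3.6) gives

$$d\bigl(\dot x_n(t),F(t,x_n(t))\bigr)\le2^{-n}k(t)w(t)<2^{-n}\ell(t)w(t)\qquad\text{a.e.}$$

Apply Theorem 2.4 to $t\mapsto F(t,x_n(t))$, and let $v_n(t)$ be the first of the vectors $g_i(t)-\dot x_n(t)$ whose norm is less than $2^{-n}\ell(t)w(t)$. This defines a measurable function $v_n$ almost everywhere. By (3.7) it is integrable on $[0,T)$, and we put

$$x_{n+1}(t):=x_n(t)-\int_t^Tv_n(s)\,ds. \tag{3.9}$$

Then $\dot x_{n+1}(t)=\dot x_n(t)+v_n(t)\in F(t,x_n(t))$ a.e., and (3.7) gives $|x_{n+1}-x_n|\le2^{-n-1}w$. This completes the induction.

Since $|v_n|\le2^{-n}\ell w$, the series $v=\sum_{n\ge1}v_n$ converges almost everywhere and in $L^1([0,T),X)$. Define the arc

$$\gamma(t):=x_1(t)-\int_t^Tv(s)\,ds.$$

Then $x_n\to\gamma$ uniformly and $\dot x_n\to\dot\gamma$ a.e. Summing the inequalities in (3.8) gives $|\gamma-z|\le w\le\min\{1,r\}$. Finally, by (3.6) and (3.8), for almost every $t$,

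$$d\bigl(\dot\gamma(t),F(t,\gamma(t))\bigr)\le|\dot\gamma(t)-\dot x_{n+1}(t)|+k(t)|x_n(t)-\gamma(t)|\to0 .$$

The values of $F$ are closed, so $\gamma$ solves (1.1). ∎

**Remark 3.2** The iteration evaluates $F$ only near the graph of $z$. Hence (H2′) and (H3′) can be replaced by the following weaker assumption. There are a positive continuous function $\rho$ and nonnegative locally integrable functions $k$ and $\alpha$ such that, for almost every $t$, the map $F(t,\cdot)$ is $k(t)$-Lipschitz on $B(z(t),\rho(t))$ and $F(t,z(t))\subseteq B(0,\alpha(t))$. The same proof applies with these $k$ and $\alpha$, and with $\min\{r,\rho\}$ in place of $r$. □

## 4 Two Examples

The first example uses the system of [8, Example 4.1], for which the initial value cannot be preserved. It shows how the iteration finds a suitable one.

**Example 4.1** On $[0,\infty)$, with state $(a,b,c)\in\mathbb R^3$, consider

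$$\dot a=b^2,\qquad\dot b=c^2,\qquad\dot c\in\{-1,1\},$$

and the relaxed trajectory $z\equiv0$. Given $\delta>0$, Lemma 2.5 yields a scalar arc $c$ with $|\dot c|=1$ a.e. and $|c(t)|\le\delta e^{-t}$. Start (3.9) from $x_1=(0,0,c)$, correcting each time to the nearest admissible velocity. This gives $x_2=(0,b,c)$ and $x_3=(a,b,c)$, where

$$b(t)=-\int_t^\infty c(s)^2\,ds,\qquad a(t)=-\int_t^\infty b(s)^2\,ds .$$

The arc $x_3$ is already a solution, and it satisfies $|b(t)|\le\delta^2e^{-2t}/2$ and $|a(t)|\le\delta^4e^{-4t}/16$.

The formula for $b$ is forced. Along any bounded solution, $b$ is monotone and $b^2$ is integrable, so $b(t)\to0$ and $b(0)=-\int_0^\infty c^2\,ds<0$. □

The second example justifies the reading of (H2′) given in Section 3.

**Example 4.2** Let $X=\mathbb R$ and $T=\infty$. Put $F(t,\eta)=\{0\}$ for $\eta\ne t$, and $F(t,t)=\{0,2\}$. Then (H1′) and (H3′) hold, and each fixed pair $\eta,\zeta$ satisfies $d_H(F(t,\eta),F(t,\zeta))=0$ for $t\notin\{\eta,\zeta\}$. The arc $z(t)=t$ solves (1.2).

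If $x$ solves (1.1), then $\dot x=1$ almost everywhere on $\{t:x(t)=t\}$, so this set is null. Hence $x$ is constant and cannot stay within distance 1 of $z$. The theorem would therefore be false if the null set in (H2′) were allowed to depend on $\eta$ and $\zeta$. □
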